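# A NEARLY QUADRATIC RANDOMIZED METHOD FOR SEPARABLE CONVEX COST NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsekas, Polymenakos, and Tseng showed that in a separable convex cost network flow problem with $N$ nodes, the complementary slackness tolerance can be lowered from $\epsilon^0$ to $\bar\epsilon$ in $O(N^3\ln(\epsilon^0/\bar\epsilon))$ operations. Under the same assumptions, we give a randomized method that needs $O(N^2\log^{O(1)}N\cdot\ln(\epsilon^0/\bar\epsilon))$ expected operations. Its flow is always exactly feasible, and the bound is independent of the supplies and capacities. The dependence on $N$ is best possible up to logarithmic factors. As consequences, a maximum flow with real capacities is found in $N^2\log^{O(1)}N$ expected operations, and problems with convex quadratic costs on bounded intervals are solved exactly in $N^3\log^{O(1)}N$ expected operations. All bounds count exact operations on real numbers.

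## 1. INTRODUCTION

Let a directed graph have $N$ nodes and $A$ arcs, with no loops and at most one arc in each direction between two nodes. Given supplies $s_i$ and closed proper convex functions $f_e$, the problem is

$$\text{minimize}\ \sum_e f_e(x_e)\qquad\text{subject to}\quad \sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=s_i\quad\forall\, i. \tag{P}$$

A flow is *feasible* if it has finite cost and satisfies these constraints. For a price vector $p$, the *tension* of $e=(i,j)$ is $t_e(p)=p_i-p_j$. With $q_e$ the conjugate of $f_e$, the dual problem is

$$\text{minimize}\quad q(p)=\sum_e q_e(t_e(p))-\sum_i s_ip_i. \tag{D}$$

A pair $(x,p)$ satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) if $x$ has finite cost and

$$f_e^-(x_e)-\epsilon\le t_e(p)\le f_e^+(x_e)+\epsilon\qquad\forall\, e.$$

For $\epsilon=0$ we write CS. A feasible pair satisfying CS is primal and dual optimal.

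We use the assumptions of [BPT98, Prop. 9]. *Each $q_e$ is real-valued, and we are given prices $p^0$ that satisfy $\epsilon^0$-CS with some feasible flow.* That flow need not be known. The target tolerance satisfies $0<\bar\epsilon\le\epsilon^0/2$.

An *operation* is an arithmetic operation or comparison on real numbers, a coin toss, or the evaluation of a one-sided derivative of some $q_e$ (operation (b) of [BPT98]). The notation $\tilde O$ hides a fixed power of $\log N$.

Earlier work falls into three groups. The first scales the tolerance $\epsilon$, and obtains bounds independent of the size of the flows. To halve $\epsilon$, the $\epsilon$-relaxation method [BPT98] takes $O(N^3)$ operations, and the method of [KaM97] takes $O(NA\log N)$. For linear and piecewise linear costs, $O(NA\log(N^2/A))$ is known [GoT90], [AHO03]. All these bounds are cubic on dense graphs. So is the best published bound, $O(NA)$, for the special case of maximum flow with real capacities [KRT94], [Orl13]. Improving it by a polynomial factor is listed as an open problem in [DOSV25].

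The second group uses continuous optimization. For linear costs and polynomially bounded integer data, it achieves time $\tilde O(A+N^{1.5})$ [BLL21], $A^{1+o(1)}$ [CKL22], and $\tilde O(A)$ [Wic26]. The method of [CKL22] also treats convex costs that have suitable barriers. These methods depend on the magnitude and precision of the flow data, so they give no bound under the present assumptions.

The third group solves quadratic problems exactly. Végh [Veg16] does so in $O(A^4\log A)$ operations, and [CLM26] treats more general constraint matrices. Sharper estimates for quadratic costs were also requested in [BPT98].

We prove that a feasible flow and prices satisfying $\bar\epsilon$-CS can be found in

$$\tilde O\big(N^2\ln(\epsilon^0/\bar\epsilon)\big)$$

expected operations (Prop. 10). On dense graphs this is within a polylogarithmic factor of one pass over the arcs for each halving of $\epsilon$. It gives $\tilde O(N^2)$ for maximum flow with real capacities (Prop. 11). It also gives $\tilde O(N^3)$ for exact quadratic flows with finite bounds (Prop. 14).

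The method is randomized, its logarithmic factors are large, and it does not improve on [KaM97] when $A=\tilde O(N)$. We make no claim about practical speed or about the bit length of intermediate numbers.

The method combines several known ideas:

- It accumulates subgradients, as in dual averaging [Nes09].
- It adds and drops terms according to leverage, as in Vaidya's cutting plane method [Vai96]. Their number is bounded by the determinant argument of [CMP16].
- It contracts arcs as in [Orl93] and continues without restarting, as [EnN26] does for submodular minimization.
- It estimates resistances as in [SpS11], and stores tangents of the arc functions as in [Wic26].
- Its search for arcs whose tension has moved is an elementary relative of the expander-based structure of [BLN20].

The main new device is a lottery. It converts curvature observed on the whole graph into a quadratic model with only $\tilde O(N)$ terms, and that model has to be valid only at one fixed optimal price vector.

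Section 2 reduces a scaling phase to a piecewise linear problem. Section 3 gives the method and its complexity. Section 4 treats quadratic costs.

## 2. THE ALGORITHMIC FRAMEWORK

Let $\xi_e^-$ and $\xi_e$ be the left and right derivatives of $q_e$. By conjugacy, $\epsilon$-CS is equivalent to

$$\xi_e^-(t_e(p)-\epsilon)\le x_e\le\xi_e(t_e(p)+\epsilon)\qquad\forall\, e. \tag{1}$$

A *gap* of a node vector is the difference between two consecutive values in its sorted order. The nodes above the gap form its *upper set*. We begin with a standard proximity argument.

**Proposition 1:** Let $(x,p)$ satisfy $\epsilon$-CS, let $(x',p')$ be another pair, and put $y=p-p'$.

(a) Let $S$ be the upper set of a gap of $y$ larger than $\epsilon$. Suppose that $(x',p')$ satisfies CS on the arcs crossing $S$, and that $x$ and $x'$ have the same net outflow from $S$. Then $x=x'$ on those arcs.

(b) Suppose that $x$ is feasible and $(x',p')$ is optimal. Obtain $y'$ from $y$ by shrinking every gap larger than $\epsilon$ to $\epsilon$. Then $(x',p-y')$ is optimal, and $|t_e(y')|\le(N-1)\epsilon$ for all $e$.

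**Proof:** (a) On an arc leaving $S$ we have $t_e(p)-\epsilon>t_e(p')$, so Eq. (1) gives $x_e\ge x_e'$. Similarly $x_e\le x_e'$ on an entering arc. Equal net outflows force equality throughout.

(b) An arc crossing no large gap has the same tension under $p-y'$ as under $p'$. For any other arc, $x_e=x_e'$ by (a). If $t_e(y)>0$, then $\epsilon\le t_e(y')\le t_e(y)$, so

$$f_e^-(x_e')\le t_e(p')\le t_e(p-y')\le t_e(p)-\epsilon\le f_e^+(x_e').$$

The case $t_e(y)<0$ is symmetric. **Q.E.D.**

A *phase* halves the tolerance. By translating and rescaling prices, we may assume that the zero price vector satisfies $4$-CS with a feasible flow $x^0$, and that we want $2$-CS.

Let $Z=220N^3$ and $\Delta=1/(NZ)$. Draw independent offsets $\theta_e$ uniformly from $\{0,1/Z,\dots,(Z-1)/Z\}$. Define $\zeta_e(t)=\xi_e(k)$, where $k$ is the integer in $[-5N,5N]$ nearest to $\lfloor t-\theta_e\rfloor$. Evaluating $\zeta_e$ takes $O(\log N)$ operations, by binary search.

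The *staircase problem* has $\zeta_e$ in place of $\xi_e$; compare [HoS90], [AHO03]. Denote its dual arc functions by $Q_e$ and its dual cost by $Q$. Its primal arc cost $F_e$ has domain $[\xi_e(-5N),\xi_e(5N)]$, and slope $k+\theta_e$ between the *levels* $\xi_e(k-1)$ and $\xi_e(k)$.

**Proposition 2:** The staircase problem has an optimal pair. From any such pair, a feasible pair satisfying $2$-CS for (P) is obtained in $O(N\log N)$ operations.

**Proof:** We have $\zeta_e(-5)\le x_e^0\le\zeta_e(5)$. Thus the staircase problem is a feasible bounded linear program, for which $(x^0,0)$ satisfies $5$-CS. Prop. 1(b) converts any optimal pair into one with $|t_e|\le5(N-1)$. At such tensions the truncation of $k$ has no effect, so

$$\xi_e(t_e-2)\le\zeta_e^-(t_e)\le x_e\le\zeta_e(t_e)\le\xi_e(t_e).$$

Now use Eq. (1). **Q.E.D.**

The offsets make it easy to recover flows from prices. The next proof uses the isolation argument of [GSW12].

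**Proposition 3:** With probability at least $0.9$, $Q$ has a minimizer $p^*$ whose entries are multiples of $\Delta$ of magnitude at most $7N^2$, and for which the arcs where $\zeta_e$ jumps at $t_e(p^*)$ form a forest.

**Proof:** By CS, the optimal flows are the feasible flows in a box whose endpoints are levels. If there are several, compare a vertex of this polytope with another optimal flow. They differ on some arc $e$ at which the vertex is at a level. So the optimal values of $x_e$ form a nondegenerate interval containing a level.

Fix the other offsets. When $\theta_e$ increases, every new optimal value of $x_e$ is at most every old one. Hence a given level lies in a nondegenerate optimal interval for at most two values of $\theta_e$. The optimal flow $x^*$ is therefore unique, except with probability at most $2A(10N+1)/Z\le0.1$.

Assume uniqueness. Then every cycle has marginal cost at least $1/Z$ in each direction. In particular, the arcs with $F_e^-(x_e^*)=F_e^+(x_e^*)$ form a forest. On every other arc these derivatives differ by at least $1$.

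On those other arcs, tighten both inequalities $F_e^-(x_e^*)\le t_e\le F_e^+(x_e^*)$ by $\Delta$. The resulting system of difference constraints has no negative cycle. Shortest path distances give a solution $p^*$ in multiples of $\Delta$, with entries of magnitude at most $N(5N+2)$. Outside the forest, $\zeta_e$ is constant near $t_e(p^*)$. **Q.E.D.**

From now on we fix such a $p^*$ and write $t_e^*=t_e(p^*)$. The following inequality is our only use of the shape of the costs.

**Proposition 4:** Given $\tau$ and $a>0$, put

$$x=\tfrac12[\zeta_e(\tau+a)+\zeta_e(\tau-a)],\qquad \nu=\tfrac12[\zeta_e(\tau+a)-\zeta_e(\tau-a)]. \tag{2}$$

If $|t-\tau|\le a$, then

$$x(t-t_e^*)\ \ge\ Q_e(t)-Q_e(t_e^*)+\nu\big(|t_e^*-\tau|-3a\big).$$

**Proof:** The function $g(u)=Q_e(u)-xu$ has slopes in $[-\nu,\nu]$ inside $[\tau-a,\tau+a]$. Its slopes are at least $\nu$ to the right of this interval and at most $-\nu$ to the left. Therefore

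$$g(t_e^*)-g(t)\ge\nu\max\{0,|t_e^*-\tau|-a\}-2a\nu,$$

which implies the claim. **Q.E.D.**

## 3. THE SPRING METHOD

Let $L=\lceil\log_2N\rceil$ and $M=\lceil N/L^{13}\rceil$. We assume that $N$ exceeds a suitable absolute constant; otherwise we use [BPT98]. Linear systems are treated as solved exactly until the complexity analysis.

**Fixed arcs.** The method maintains a forest of *fixed* arcs, each with a prescribed tension. Let $\mathcal P$ be the set of price vectors with these tensions. Let $V$ be the space of vectors that are constant on each tree. An arc is *active* if it joins different trees.

**Springs.** A *spring* is a triple $(e,c,U)$ with $U>0$. Its *stretch* at a price vector $y$ is $(t_e(y)-c)/U$. The method maintains a set of springs and the function

$$\Psi(y)=\frac N2\left\{N^{-4}\sum_i y_i^2+\sum_{(e,c,U)}\Big[1+\Big(\frac{t_e(y)-c}{U}\Big)^2\Big]\right\}+\text{an affine function of }y.$$

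Between iterations, the current prices $p$ minimize $\Psi$ over $\mathcal P$. The constant term of $\Psi$ will involve $p^*$, but it is needed only in the analysis.

For $y\in V$ and a linear functional $u$, define

$$\|y\|^2=N^{-4}\sum_i y_i^2+\sum_{(e,c,U)}\frac{t_e(y)^2}{U^2},\qquad \|u\|_*=\max_{y\in V,\ \|y\|\le1}u(y),\qquad r_e=\|t_e\|_*.$$

Suppose that an affine function $\ell$ with linear part $u$ is added to $\Psi$. The new minimizer $p'$ satisfies

$$\|p'-p\|=\|u\|_*/N,\qquad (\Psi+\ell)(p')=\Psi(p)+\tfrac N2\|p'-p\|^2+\ell(p'). \tag{3}$$

**Anchors.** Each active arc has a stack of *anchors* $(c,W)$, with *center* $c$ and *width* $W$. The bottom anchor is $(0,N^3)$ and is never removed. Each other anchor has half the width of the one below it. Let $W_e$ be the top width.

Every anchor contributes to $\Psi$ a tangent line of $\frac12((t_e-c)/W)^2$, initially the zero function. This line remains in $\Psi$ when the anchor is removed or its arc becomes inactive.

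An active arc also has a *base point* $\tau_e$. Let $x_e$ and $\nu_e$ be given by Eq. (2) with $\tau=\tau_e$ and $a=W_e/L^3$, and put

$$b(y)=\sum_{e\text{ active}}x_et_e(y)-\sum_i s_iy_i.$$

A scalar $\lambda$ increases during the method. A *period* of an arc is a maximal time interval during which its stack is unchanged. Let $m_e=\int\nu_e\,d\lambda$, taken over the current period.

Initially there are no fixed arcs or springs, and each stack holds only its bottom anchor. The prices, the base points, $\lambda$, and the affine part of $\Psi$ are zero.

**Sketches.** Write $\|y\|=|Gy|$, where $|\cdot|$ is the Euclidean norm and $Gy$ has the entries $N^{-2}y_i$ and $t_e(y)/U$. For independent random sign vectors $\chi^1,\dots,\chi^k$, define $z^j\in V$ by

$$(Gz^j)^TGy=2(\chi^j)^TGy\qquad\forall\, y\in V.$$

We call $z=(z^1,\dots,z^k)$ a *sketch*, and put $|u|_z=\max_j|u(z^j)|$.

The number $u(z^j)/2$ is the inner product of $\chi^j$ with a vector of length $\|u\|_*$. We use the Johnson–Lindenstrauss lemma for random signs [Ach03]. For a suitable $k=O(L)$, with probability at least $1-N^{-4}$, the mean square of these inner products is within a factor $1\pm\frac12$ of $\|u\|_*^2$. This holds simultaneously on any $N^2$ prescribed subspaces of dimension at most two. On those subspaces,

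$$\|u\|_*\le|u|_z\le L\|u\|_*. \tag{4}$$

Each iteration draws a sketch $z$ and computes $\rho_e=|t_e|_z$ when it is needed. Thus $r_e\le\rho_e\le Lr_e$. An active arc is *due* if

$$\rho_e>W_e\qquad\text{or}\qquad|t_e(p)-\tau_e|\ge L^{-9}W_e.$$

**Servicing an arc.** Put $t=t_e(p)$. While the top anchor $(c,W)$ is not the bottom one, and either $\rho_e>W$ or $|t-c|\ge W$, remove it and do the following, with $\widetilde W=\max\{W,\rho_e\}$:

(a) If $|t-c|\ge\widetilde W$, add $\operatorname{sign}(t-c)\,(t_e(y)-c)/\widetilde W$ to $\Psi(y)$.

(b) Otherwise, issue a *ticket* for this anchor. In this case $W<\rho_e$ and $|t-c|<\rho_e$.

When the removals end, replace the line of the top anchor by its tangent at $t$. Set $\tau_e=t$, and recompute $x_e$ and $\nu_e$.

### Typical Iteration of the Spring Method

**Step 1 (Sketch):** Draw independent sketches $z$ and $z'$.

**Step 2 (Search):** Find and service due arcs. If $M$ services have been made, go to Step 4. Go to Step 3 once it is certified that every active arc satisfies

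$$|t_e(p)-\tau_e|\le3L^{-4}W_e,\qquad\rho_e\le L^5W_e. \tag{5}$$

**Step 3 (Advance):** Keeping $p$ fixed, increase $\lambda$ continuously and add $b(y-p^*)\,d\lambda$ to $\Psi(y)$. Whenever some $m_e$ equals $L^2/W_e$, push an anchor of width $W_e/2$ and center $m_e^{-1}\int\nu_e\tau_e\,d\lambda$, the integral being over the period just ended. Then service $e$. Ties are processed one at a time. Stop when one of the following occurs:

(i) The iteration has made $M$ services.

(ii) The integral $u=\int b\,d\lambda$ over this step satisfies $|u|_{z'}=N/L^{10}$.

(iii) An anchor of width less than $N^{-8}$ has been pushed.

If none of these will ever occur, terminate and return $p$.

**Step 4 (Move):** Replace $p$ by the minimizer of $\Psi$ over $\mathcal P$. *Break* every spring whose stretch now has magnitude at least $1$. That is, remove it and replace its term in $\Psi$ by the tangent of that term at $p$.

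**Step 5 (Lottery):** Number the tickets of this iteration, and draw an integer uniformly from $\{1,\dots,N\}$. If it is the number of a ticket, issued on arc $e$, add the spring $(e,t_e(p),16\rho_e)$.

**Step 6 (Fix):** If (iii) occurred on arc $e$, let $c^*$ be the multiple of $\Delta$ nearest to the center of that anchor. While $t_e(p)\ne c^*$, add $\mu(t_e(y)-c^*)$ to $\Psi(y)$ and perform Step 4. Here $\mu$ has the sign of $t_e(p)-c^*$, and

$$|\mu|=\min\big\{N|t_e(p)-c^*|/r_e^2,\ N/(2\hat r_e)\big\},$$

where $\hat r_e$ is a power of two in $[r_e,2r_e]$. Then fix $e$ at tension $c^*$.

A run is abandoned if a price exceeds $N^3/2$ in magnitude, if an operation is undefined, or if it uses more than $N^2L^{C}$ operations. Here $C$ is a sufficiently large constant, and $N^2L^C\le N^3$.

With probability $1-o(1)$, Eq. (4) holds in all our uses. For $z$, it is used only on the functionals $t_e$. For $z'$, consider the path that $u$ would follow without rule (ii). It is independent of $z'$ and consists of at most $M+1$ segments or rays, each lying in a subspace of dimension at most two.

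We assume Eq. (4) in what follows. Four observations will be used.

1. A stack has $O(L)$ anchors, so an iteration issues $O(LM)\le N$ tickets. Each wins with probability $1/N$, and at most one wins. Breaking a spring changes neither the minimizer nor the minimum of $\Psi$. Adding a spring keeps the minimizer and raises the minimum by $N/2$.

2. We have $\rho_e\le\sqrt2LN^2<N^3$. Hence after any service, $\rho_e\le W_e$ and the tension is within $W_e$ of the top center. A service therefore changes $\Psi$ by $O(L)$ affine functions, whose linear parts have norm at most $2$ in $\|\cdot\|_*$.

3. By Eqs. (3) and (4), the move following Steps 2 and 3 has norm at most $L^{-10}+O(L^{-12})\le2L^{-10}$. If (ii) occurred, its norm is at least $L^{-11}/2$. If Step 3 was performed, Eq. (5) shows that the new prices $p'$ satisfy $|t_e(p')-\tau_e|\le W_e/L^3$ for every base point and width used during that step.

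4. A move in Step 6 has norm at most $1/2$ and does not carry $t_e$ past $c^*$. Unless it reaches $c^*$, its norm is at least $1/4$. Since all moves have norm less than $1$, every spring breaks at a stretch of magnitude between $1$ and $2$.

**Proposition 5:** There are $O(NL^3)$ springs at any time.

**Proof:** List the current springs in order of creation. Let $H_j$ be the $N\times N$ matrix of the quadratic form $N^{-4}|y|^2+\sum t_e(y)^2/U^2$, where the sum is over the first $j$ springs.

Let the $j$th spring be on arc $e$. The preceding ones were all present when its $\rho_e$ was computed. Additional springs, and the restriction to $V$, can only decrease $r_e$. Viewing $t_e$ as a vector, we thus have $t_e^TH_{j-1}^{-1}t_e\ge\rho_e^2/L^2$. Hence

$$\frac{\det H_j}{\det H_{j-1}}=1+\frac{t_e^TH_{j-1}^{-1}t_e}{256\rho_e^2}\ge1+\frac1{256L^2}.$$

There are at most $N^3$ springs, each with $U\ge N^{-8}$. So all eigenvalues lie between $N^{-4}$ and $N^{O(1)}$, and the logarithm of the determinant grows by $O(NL)$ in total. **Q.E.D.**

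For a pushed anchor $(c,W)$ on arc $e$, define its *distance* as $d=|t_e^*-c|/W$. Let $D$ be the sum of the distances of all anchors pushed so far. We also use the following counts:

- $n$ is the number of pushes.
- $n_1$ is the number of removals of type (a).
- $n_2$ is the number of tickets, and $w$ is the number of winning tickets.
- $n_3$ is the number of services in Step 2 that remove no anchor.

**Proposition 6:** With probability at least $0.9$, after every lottery,

$$w\ge\frac{n_2}{2N}-3,\qquad N\sum_{\text{winning tickets}}d\ \le\ 800L(1+D). \tag{6}$$

**Proof:** A lottery with $h$ tickets has a winner with probability $h/N$. It follows that $\exp\{-w+(1-e^{-1})n_2/N\}$ is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $e^3$ is at most $e^{-3}$. This gives the first inequality.

Let $Y$ be the left side of the second inequality, and let $B\le D$ be the sum of $d$ over all tickets. Given the history before a lottery, the expected increment of $Y$ is the increment of $B$. Stop just before the first lottery at which $B>2^j$. The stopped $Y$ has mean at most $2^j$, so it exceeds $400L\,2^j$ with probability at most $1/(400L)$.

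The abandonment rules give $d\le4N^{11}$ and $B\le N^{15}$. A union bound over $j=0,\dots,15L$ completes the proof. **Q.E.D.**

We come to the main estimate. Let $E$ be the sum of $\|p'-p\|^2$ over all moves, each measured in the norm in force when it is made.

**Proposition 7:** Assume Eqs. (4) and (6). Then $p^*\in\mathcal P$ throughout the run. After each Step 5, and after each move in Step 6,

$$D+n+L^{-18}n_3+NE+N^{-3}|p-p^*|^2=O(N^2L^3). \tag{7}$$

**Proof:** Assume inductively that $p^*\in\mathcal P$ so far. We bound $\Psi(p)$ from below and from above.

*Lower bound.* By Eq. (3), we may evaluate each added affine function at the point $p'$ reached by the next move.

Consider Step 3. By observation 3, Prop. 4 applies at $p'$ to every active arc. On inactive arcs, $p'$ and $p^*$ have equal tensions. Summing over the arcs and using $Q(p')\ge Q(p^*)$, we get

$$b(p'-p^*)\ \ge\ \sum_{e\text{ active}}\nu_e\big(|t_e^*-\tau_e|-3W_e/L^3\big).$$

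Integrate this over the run, and group the terms by periods. There are at most $A+2n$ periods. In each of them $\int\nu_e\,d\lambda\le L^2/W_e$, so the negative term loses at most $3/L$. If the period ends with the push of an anchor with center $c$ and distance $d$, convexity gives

$$\int\nu_e|t_e^*-\tau_e|\,d\lambda\ \ge\ \frac{L^2}{W_e}|t_e^*-c|=\frac{L^2}2\,d.$$

A function added by a removal of type (a) is at least $1$ at the old prices. It is therefore at least $1/2$ at $p'$.

Next consider a change of tangent. In the coordinate $(t_e-c)/W$, let the tangent point move from $\sigma_0$ to $\sigma_1$, and let $p'$ correspond to $\sigma'$. The change in value at $p'$ is

$$\tfrac12\big[(\sigma'-\sigma_0)^2-(\sigma'-\sigma_1)^2\big],\qquad\text{where }|\sigma'-\sigma_1|\le2L^{-10}.$$

For a service counted by $n_3$ we have $|\sigma_1-\sigma_0|\ge L^{-9}$, so the change is at least $L^{-18}/4$. There are at most $2n$ other services, and each loses at most $2L^{-20}$.

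The functions added in Step 6 are nonnegative at $p'$. Each new spring adds $N/2$. Altogether,

$$\Psi(p)\ \ge\ \frac N2E+\frac{L^2}2D+\frac{n_1}2+\frac N2w+\frac{n_3}{4L^{18}}-\frac{3A+7n}L. \tag{8}$$

*Upper bound.* A current spring with stretch $\sigma$ contributes $N(1+\sigma^2)/2$ to $\Psi$. Form $\bar\Psi$ by changing this contribution to $N|\sigma|$ where $|\sigma|>1$. Each modified term is convex, and $\bar\Psi$ agrees with $\Psi$ near $p$. Because of the term $N^{-3}|y|^2/2$, we have

$$\bar\Psi(p^*)\ge\Psi(p)+\tfrac12N^{-3}|p-p^*|^2. \tag{9}$$

We evaluate the terms of $\bar\Psi$ at $p^*$:

- The term $N^{-3}|y|^2/2$ is at most $25N^2$.
- The terms $b(y-p^*)\,d\lambda$, and those added in Step 6, vanish.
- The lines of the bottom anchors total at most $A$.
- A pushed anchor contributes at most $d$ through its line, and at most $d$ through a removal of type (a).
- A spring comes from a ticket with $W<\rho_e$, and its center is within $2\rho_e$ of that anchor's center. Its stretch $\sigma^*$ at $p^*$ thus satisfies $|\sigma^*|\le(d+2)/16$. If it is still present, it contributes at most $N|\sigma^*|+N/2$. If it broke at stretch $\sigma$, then $1\le|\sigma|\le2$, and it contributes $N[\sigma\sigma^*+(1-\sigma^2)/2]\le2N|\sigma^*|$.

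With Prop. 5, this gives

$$\bar\Psi(p^*)\ \le\ O(N^2L^3)+2D+\frac N4w+\frac N8\sum_{\text{winning tickets}}d. \tag{10}$$

Combine Eqs. (8)–(10) with Eq. (6). The coefficient of $D$ that remains is $L^2/2-O(L)$. The remaining term $Nw/4$ is at least $n_2/8-N$. Also $n\le n_1+n_2+O(AL)$, because the stacks have depth $O(L)$. So the term $7n/L$ is absorbed by $n_1/2+n_2/8$, up to $O(A)$. This proves Eq. (7).

Finally, suppose that (iii) occurs for an anchor $(c,W)$. Eq. (7), applied before Step 6, gives

$$|t_e^*-c|\le DW\le N^{-5}<\Delta/2.$$

Hence $c^*=t_e^*$, and the induction continues. **Q.E.D.**

**Proposition 8:** Assume Eqs. (4) and (6). A run makes $\tilde O(N^2)$ services and $\tilde O(N)$ iterations and moves, and it does not exceed the price limit. If it terminates, an optimal pair for the staircase problem is obtained in $\tilde O(N^2)$ further operations.

**Proof:** There are at most $2n+n_3$ services. Every iteration except the last makes $M$ services, or makes a move of norm at least $L^{-11}/2$, or fixes an arc. All but $N-1$ of the moves in Step 6 have norm at least $1/4$. The counts now follow from Eq. (7). That equation also gives $|p-p^*|=\tilde O(N^{5/2})$, which is below the price limit.

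At termination, all active arcs have $\nu_e=0$, and $b$ vanishes on $V$. By Eq. (5), $Q$ is then constant near $p$ within $\mathcal P$. So $p$ minimizes $Q$ over $\mathcal P$, and it is optimal because $p^*\in\mathcal P$.

An arc where $\zeta_e$ jumps at $t_e(p)$ is inactive, so its tension is $t_e^*$. By Prop. 3, such arcs form a forest. CS determines the optimal flow on all other arcs, and conservation determines it on the forest. **Q.E.D.**

### Complexity Analysis

It remains to perform an iteration without examining all arcs. The next proof uses the standard techniques of ball growing and of merging sets of similar size.

**Proposition 9:** Step 2 can be implemented so that, with probability $1-o(1)$, a run with $T$ iterations and $J$ services spends $\tilde O(A+J+NT)$ operations on it.

**Proof:** Divide the active arcs into $O(L)$ classes according to $W_e$. A class of width $W$ consists of a *pool* and some *batches*. All arcs start in the pools, and a serviced arc goes to the pool of its new class.

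A batch stores the prices $\bar p$ at which it was formed. None of its arcs was due at that time. It is divided into node-disjoint subgraphs called *clusters*, from which isolated nodes are dropped. The *volume* of a node set in a cluster is the sum of its degrees there.

The *test vectors* of a cluster are $L^9(p-\bar p)/(2W)$ and $z^1/W,\dots,z^k/W$. If an arc of the cluster has $|t_e(y)|>1$ for a test vector $y$, then it is due.

Step 2 repeatedly uses the first applicable rule below.

(A) If two batches of a class have sizes within a factor of two, empty both into the pool.

(B) If a pool is nonempty, sample $L^5$ of its arcs uniformly, with replacement. If a due arc is found, service it. Otherwise scan the pool, and make its arcs that are not due into a new batch with one cluster.

(C) If a test vector $y$ has range greater than $L^5$ on a cluster, choose a set $S$ as described next, and sample $L^5$ arc ends in $S$. If a due arc is found, service it. Otherwise send all arcs crossing $S$ to the pool, and split the cluster along $S$.

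To choose $S$, change the sign of $y$ if necessary, so that the nodes below the midpoint of its range have at most half the volume. Let $S_j=\{i:y_i\le\min y+j\}$. Volumes lie between $1$ and $2N^2$. So some $j=O(L^4)$ satisfies

$$\operatorname{vol}(S_{j+1})\le(1+L^{-3})\operatorname{vol}(S_j),$$

and we take $S=S_j$. It has at most half the volume of the cluster. Every arc crossing $S$ either ends in $S_{j+1}\setminus S_j$ or is due.

When no rule applies, the pools are empty and all ranges are at most $L^5$. This certifies Eq. (5).

A sample misses a due fraction greater than $L^{-3}$ with probability at most $e^{-L^2}$. We may assume that this never happens. Then (B) leaves at most a fraction $L^{-3}$ of the pool behind, and a split sends at most $2L^{-3}\operatorname{vol}(S)$ arcs to the pool.

Let $X$ be the sum of the initial sizes of all batches. Whenever an arc end lies in $S$ at a split, the volume of its cluster is at least halved. So the volumes of these sets $S$ total $O(LX)$. Let $I$ count the individual transfers of arcs: those that are serviced, become inactive, are left behind by (B), or are sent to a pool by a split. Then

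$$I\le A+J+O(X/L^2).$$

Consider the sum of $h\log_2h$ over the sizes $h$ of all pools and batches. It lies between $0$ and $O(AL)$. An individual transfer changes it by $O(L)$. Forming a batch amounts to renaming the pool and making individual transfers. Rule (A) increases the sum by at least a constant times the number of arcs emptied. Hence (A) empties $O(L(A+I))$ arcs in total, and $X=O(L(A+I))$. The two bounds together give $X=O(L(A+J))$.

By (A), there are $O(L^2)$ batches at any time. For each cluster and test vector, keep the nodes in a balanced search tree with degree sums. Rebuilding all these trees costs $\tilde O(N)$ per iteration. They let us find a range, choose $S$, sample an arc end, or remove an arc in $\tilde O(1)$ operations. Forming a batch or splitting off $S$ costs $\tilde O(1)$ per arc involved. **Q.E.D.**

**Proposition 10:** Assume that each $q_e$ is real-valued, and that $p^0$ satisfies $\epsilon^0$-CS with some feasible flow. For $0<\bar\epsilon\le\epsilon^0/2$, a feasible flow and prices satisfying $\bar\epsilon$-CS can be found in

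$$O\big(N^2\log^{O(1)}N\cdot\ln(\epsilon^0/\bar\epsilon)\big)$$

expected operations. The output is always correct.

**Proof:** We first bound the cost of a run.

In Step 3, a heap stores the values of $\lambda$ at which the $m_e$ will reach their thresholds. Each integral is stored with its rate and the value of $\lambda$ at its last update. A service changes two coefficients of $b$ and the $O(L)$ numbers $b(z'^j)$. So this step costs $\tilde O(N)$ per iteration and $\tilde O(1)$ per service. Arcs that become inactive are found by scanning the smaller of the two merging trees, at total cost $O(AL)$.

Each sketch vector, move, or computation of $r_e^2$ requires one linear system. With one variable per tree, its matrix is symmetric and diagonally dominant. By Prop. 5, it has $\tilde O(N)$ nonzero entries and polynomially bounded condition number. By [SpT14], such a system can be solved to relative error $\delta$ in its matrix norm in $\tilde O(N\log(1/\delta))$ expected operations. We take $\delta=2^{-L^2}$.

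This error is covered by the slack in Eq. (4), and it changes the norms of moves negligibly. After each move, we subtract $g(y-p^*)$ from $\Psi(y)$, where $g$ is the residual gradient on $V$. The computed point is then an exact minimizer. These corrections vanish at $p^*$, and they change Eq. (8) by at most $N^{O(1)}2^{-L^2}<1$ in total. The last move of Step 6 is scaled along its computed direction to reach $c^*$ exactly. Thus Props. 7 and 8 remain valid.

By Props. 3, 6, 8, and 9, a run finds an optimal staircase pair within $N^2L^C$ operations with probability at least $1/2$, if $C$ is large enough. We check feasibility and CS directly, and repeat with new offsets after any failure. By Prop. 2, a phase takes $\tilde O(N^2)$ expected operations. There are $\lceil\log_2(\epsilon^0/\bar\epsilon)\rceil$ phases. **Q.E.D.**

The exponent of $N$ cannot be lowered, since the output may contain $N(N-1)$ arc flows.

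**Proposition 11:** Consider a feasible linear cost problem with real supplies, finite real flow bounds, and integer costs of magnitude at most $K\ge1$. It can be solved exactly in $\tilde O(N^2\log(2K))$ expected operations. In particular, a maximum flow and a minimum cut with real capacities can be found in $\tilde O(N^2)$ expected operations.

**Proof:** Apply Prop. 10 with $p^0=0$, $\epsilon^0=K$, and $\bar\epsilon=1/(2N)$. Every residual cycle then has integer cost at least $-1/2$, so the flow is optimal. For maximum flow, add a return path of cost $-1$ and sufficiently large capacity through one new node. A search of the residual graph gives the cut. **Q.E.D.**

## 4. AN EXACT METHOD FOR QUADRATIC COSTS

Let (P) be feasible, and let each $f_e$ be a convex quadratic or linear function on a bounded closed interval. Then $\xi_e$ is piecewise affine, with at most two *breakpoints*, at which it may jump.

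We alternate scaling with exact trial solutions, an idea due to Végh [Veg16]. The trial solutions come from random forests, in the spirit of Clarkson's sampling method [Cla95].

Breakpoints will be discarded as we go, and (P) and $q$ refer to the current problem. Let $H$ be the undirected multigraph with one copy $(e,c)$ of arc $e$ for each remaining breakpoint $c$. Let $v(p)$ be the least $\epsilon$ for which $p$ satisfies $\epsilon$-CS with a feasible flow. By Eq. (1), one maximum flow computation tests whether $v(p)\le\epsilon$, and gives such a flow if there is one.

### Typical Iteration of the Exact Method

**Step 1:** Scan the edges of $H$ in a fresh random order, keeping those that close no cycle. Let $F$ be the resulting forest.

**Step 2:** Find $\hat p$ minimizing $q$ subject to $t_e=c$ for all $(e,c)\in F$.

**Step 3:** If $v(\hat p)=0$, return the corresponding flow. Otherwise, find $\epsilon^0\in[v(\hat p),A^2v(\hat p)]$. Starting from $\hat p$, use Prop. 10 to obtain a feasible pair $(x,p)$ satisfying $\epsilon$-CS, with $\epsilon=\epsilon^0/(3N^2A^2)$.

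**Step 4:** For each arc, discard the breakpoints outside $[t_e(p)-N\epsilon,\ t_e(p)+N\epsilon]$. Extend to infinity the affine pieces of $\xi_e$ that lie just outside this interval.

Arcs between different components of $H$ have no breakpoints. Thus Step 2 minimizes a convex quadratic that is bounded below, and $\hat p$ exists. By stationarity, the flows $\xi_e(t_e(\hat p))$ on these arcs give each component a net outflow equal to its supply.

Step 4 preserves the set of optimal flows. Indeed, Prop. 1(b) gives optimal prices whose tensions are within $(N-1)\epsilon$ of those of $p$. The functions $\xi_e$ are unchanged near those tensions, so CS with these prices describes the same flows before and after the step.

**Proposition 12:** The expected number of iterations is $O(N\log N)$.

**Proof:** Fix the state at the start of an iteration. Call an edge set $R\subseteq H$ *light* if the random forest meets it with probability at most $1/2$. Define

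$$\sigma(R)=\min_{p^*\text{ optimal}}\ \max_{(e,c)\in H\setminus R}|t_e(p^*)-c|,$$

where an empty maximum is zero. Let $R_0$ minimize $\sigma$ among light sets, and put $\sigma_0=\sigma(R_0)$.

With probability at least $1/2$, $F$ avoids $R_0$. In that case, some optimal pair $(x^*,p^*)$ has $|t_e(p^*-\hat p)|\le\sigma_0$ on $F$. The upper set of any gap of $p^*-\hat p$ larger than $\sigma_0$ is then a union of components of $H$. By Prop. 1(a), $(x^*,\hat p)$ satisfies CS on the arcs crossing such gaps. On every other arc, $|t_e(p^*-\hat p)|\le(N-1)\sigma_0$. Hence $v(\hat p)\le(N-1)\sigma_0$.

If the method does not stop, let $R$ be the discarded set. By Prop. 1(b),

$$\sigma(R)\le2N\epsilon<v(\hat p)/N\le\sigma_0.$$

So $R$ is not light.

To measure this progress, think of the random order as given by independent uniform labels in $[0,1]$. Let $H_\pi$ consist of the edges with label at most $\pi$. With rank meaning the size of a maximal forest, put

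$$\Theta(H)=\int_0^1\mathbb E[\operatorname{rank}H_\pi]\,\frac{d\pi}\pi\ \le\ \int_0^1\min\{N,2A\pi\}\,\frac{d\pi}\pi=O(N\log N).$$

An edge enters $F$ exactly when the edges with smaller labels do not connect its ends. So for any fixed $R$,

$$\mathbb E|F\cap R|=\int_0^1\mathbb E[\text{number of bridges of }H_\pi\text{ in }R]\,\frac{d\pi}\pi\ \le\ \Theta(H)-\Theta(H\setminus R).$$

Thus each iteration, with probability at least $1/2$, either stops or lowers $\Theta$ by at least $1/2$. Since $\Theta$ is nonnegative and never increases, the claim follows. **Q.E.D.**

### Complexity Analysis

The estimate in Step 3 uses the standard device of counting records in a random order; compare [Cha99].

**Proposition 13:** If $v(\hat p)>0$, a number in $[v(\hat p),A^2v(\hat p)]$ can be found with an expected $O(\log^2N)$ maximum flow computations and $\tilde O(N^2)$ other operations.

**Proof:** Binary search among $0$, the distances $|t_e(\hat p)-c|$ to breakpoints, and $\infty$ gives consecutive values $a<v(\hat p)\le a'$. For a tolerance $a+\kappa$ in $[a,a')$, the bounds in Eq. (1) have the form

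$$l_e-\kappa g_e^-\le x_e\le u_e+\kappa g_e^+,\qquad g_e^\pm\ge0.$$

Let $\kappa^*$ be the least $\kappa\ge0$ for which a flow within these affine bounds satisfies conservation. Then $v(\hat p)=\min\{a',a+\kappa^*\}$. One test, with all bounds of positive slope removed, detects $\kappa^*=\infty$. Otherwise it suffices to find $\kappa\in[\kappa^*,A^2\kappa^*]$.

For a node set $S$, put

$$\delta(S)=\sum_{i\in S}s_i-\sum_{e\text{ leaving }S}u_e+\sum_{e\text{ entering }S}l_e.$$

The *slopes of $S$* are the $g_e^+$ of its leaving arcs and the $g_e^-$ of its entering arcs. By the max-flow min-cut theorem, $\kappa\ge\kappa^*$ exactly when every $\delta(S)$ is at most $\kappa$ times the sum of the slopes of $S$.

List the distinct positive slopes in random order as $\gamma_1,\dots,\gamma_h$. Define

$$\beta_j=\gamma_j^{-1}\max\{\delta(S):\text{all slopes of }S\text{ are at most }\gamma_j\},\qquad B_j=\max\{0,\beta_1,\dots,\beta_j\}.$$

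Each $\beta_j$ takes one minimum cut computation, and $\beta_j\le A\kappa^*$.

Test $(j,\kappa)$ checks feasibility at $\kappa$ after each positive slope is rounded up to a member of $\{\gamma_1,\dots,\gamma_j\}$. A bound is removed if there is no such member. The test becomes stricter as $j$ increases. The cut condition shows that it passes if $\kappa\ge B_j$, and that $B_j\le A\kappa$ if it passes.

Start with $\kappa=0$. While test $(h,\kappa)$ fails, find the least failing index $j$ by binary search, and replace $\kappa$ by $\max\{A\kappa,\beta_j\}$. The old value satisfies $\kappa<B_j$ and $B_{j-1}\le A\kappa$. So the new value lies in $[B_j,AB_j]$.

Successive repetitions therefore have strictly increasing values of $B_j$. Their number is at most the number of records in a random order, which is $O(\log N)$ in expectation. At the end, $\kappa^*\le\kappa\le A^2\kappa^*$. **Q.E.D.**

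**Proposition 14:** A feasible problem whose arc costs are convex quadratic or linear on bounded closed intervals can be solved exactly in $\tilde O(N^3)$ expected operations, independently of the supplies, bounds, and cost coefficients.

**Proof:** By Props. 10, 11, and 13, Steps 1, 3, and 4 take $\tilde O(N^2)$ expected operations per iteration. Removed bounds in the flow tests are represented by sufficiently large finite ones.

Step 2 minimizes over a translate of the space of vectors constant on the components of $H$. Maintain a basis of this space that is orthogonal for the positive semidefinite Hessian form of the arcs between components. Minimizing once along each basis vector then gives $\hat p$ in $O(N^2)$ operations. Vectors of zero curvature can be skipped, because $q$ is bounded below.

When a component splits, the form is unchanged on the old space. This is because the newly exposed arcs have zero tension there, and the other arcs between components keep their affine functions $\xi_e$. So one Gram–Schmidt step, costing $O(N^2)$, extends the basis. There are at most $N$ such steps, including those for the initial basis.

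The bound now follows from Prop. 12. The returned flow is optimal for the original problem. Optimal prices for that problem are obtained from it by one shortest path computation, in $O(NA)$ operations. **Q.E.D.**
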